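# On the number of scenarios needed in stochastic bilevel toll design: A tight lower bound for two origin–destination pairs and a nearly linear upper bound for one origin

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tolls that must be fixed before traffic conditions are known are usually computed from a sample of scenarios. Patriksson (2008) proved that discretizations of such stochastic bilevel models converge, and raised the question of whether the required sample size grows linearly with the number $n$ of design variables. We study this question for user equilibria with inelastic demands and separable, continuous, strictly increasing travel times, with bounded tolls and a bounded Lipschitz objective.

On a network with $m$ links and $K$ origins, sample average approximation finds $\varepsilon$-optimal tolls from $O(\varepsilon^{-2}n(m\log K+\log(2n/\varepsilon)))$ scenarios. For one origin this is nearly linear in $n$, whatever the size of the network. Our main result is a matching lower bound. For $m-n\ge171$ and $\varepsilon\le1/56$ we construct networks with two origin–destination pairs and affine travel times on which every method needs $\Omega(\varepsilon^{-2}n(m-n))$ scenarios. Only free-flow times are random, and the objective is the flow on one link. The worst-case sample size is therefore quadratic in $n$ when a fixed fraction of the links is tolled.

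Without separability, no finite sample size suffices even for one toll on four links. For revenue, and for total travel time with polynomial travel times of bounded degree and non-negative coefficients, a nearly linear sample size suffices on every network if the computed tolls may be discounted slightly.

**Keywords:** traffic equilibrium, toll design, stochastic mathematical program with equilibrium constraints, sample average approximation, sample complexity, minimax lower bound.

## 1 Introduction and motivation

### 1.1 Motivation

In a stochastic mathematical program with equilibrium constraints (SMPEC) for toll design, an authority chooses tolls, demands and travel times are then realized, and the travellers settle into a user equilibrium. In computations the expected objective is replaced by an average over $N$ scenarios. Each scenario adds a full copy of the equilibrium conditions, so $N$ largely determines whether the model can be solved.

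Patriksson (2008, Theorem 8) shows that discretized solutions converge when the travel times are strongly monotone, but gives no rate. Section 6 of that paper proposes extending to traffic models a result of Gürkan *et al.* (1999), in which the sample size grows linearly with the number $n$ of design parameters, even if the sampled problems are solved inexactly. The paper also observes that in pricing applications $n$ may be comparable to the number $m$ of links.

We determine how far this proposal can be carried. The answer depends on the number of origins, and it changes abruptly between one and two.

### 1.2 Sample sizes in stochastic programming and learning theory

Cromvik & Patriksson (2010) extend the qualitative theory to general SMPECs. The standard quantitative result is due to Shapiro & Xu (2008); see also Shapiro (2006). For bounded designs and objectives it gives a sample size of order $\varepsilon^{-2}n\log(\Lambda/\varepsilon)$ at fixed confidence, where $\Lambda$ is a Lipschitz modulus of the objective *composed with the equilibrium mapping*. This modulus can grow without bound as travel times become flat. The bound does not say whether $\log\Lambda$ is a real cost or an artefact of the proof.

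In learning theory, Hsu *et al.* (2016) and Balcan *et al.* (2017) bound the number of samples needed to set prices for discrete goods. Le *et al.* (2026) and Nguyen & Nguyen (2026) treat bilevel problems with piecewise polynomial data. Their pseudo-dimension lower bounds are the closest precedent for ours, and involve the product of the upper- and lower-level dimensions. They are obtained by designing the lower-level objective freely. Here the lower level must be a traffic equilibrium, with the tolls entering linearly. Work on learning tolls, such as Roth *et al.* (2016) and Cui *et al.* (2024), counts queries to one fixed game, which is a different resource.

Exponential phenomena in traffic equilibria are also known. They include the sensitivity of multicommodity equilibria (Englert *et al.* 2010), Braess's paradox with two commodities (Lin *et al.* 2011), and the number of breakpoints of parametric flows (Klimm & Warode 2022). A sample size bound requires more. A link flow must oscillate exponentially often, *with an amplitude comparable to the total demand*, as one toll varies. We achieve this by making the equilibrium iterate the tent map. The use of that map to create oscillations comes from neural network theory (Telgarsky 2016), as does the extraction of digits from a parameter (Bartlett *et al.* 2019).

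### 1.3 Results

The table gives sample sizes for accuracy $\varepsilon$ at fixed confidence. Demands are inelastic, the objective is bounded, and its Lipschitz constant, the total demand and polynomial degrees are treated as constants. Travel times are separable except in the fourth row.

| Setting | Number of scenarios | Location |
|---|---|---|
| $K$ origins | $O(\varepsilon^{-2}n(m\log K+\log(2n/\varepsilon)))$ suffice | Theorem 4 |
| Two origin–destination pairs, affine times, $m-n\ge171$ | $\Omega(\varepsilon^{-2}n(m-n))$ are needed | Theorem 7 |
| One origin | $O(\varepsilon^{-2}n\log(2n/\varepsilon))$ suffice, $\Omega(\varepsilon^{-2}n)$ are needed | Theorem 4, Section 4.4 |
| Non-separable times, $n=1$, $m=4$ | no finite number suffices | Proposition 9 |
| Revenue, or total travel time with non-negative polynomial coefficients; tolls may be discounted | $O(\varepsilon^{-2}n\log(2n/\varepsilon))$ suffice | Theorem 10 |

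The lower bounds are worst-case statements for $\varepsilon\le1/56$, and they apply to every method. The upper bounds do not involve $\Lambda$.

### 1.4 Outline

Section 2 states the model. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats revenue and total travel time, and Section 6 lists the questions that remain.

## 2 An SMPEC toll model

Let $(\mathcal N,\mathcal L)$ be a directed network with $m$ links and no loops. Its origin–destination (OD) pairs have $K$ distinct origins, and each pair is joined by a route. A set $T$ of $n$ links is tolled. The toll vector $x$ belongs to a non-empty compact set $X\subseteq[0,1]^n$, and is extended by zeros to the other links when convenient.

A scenario $\omega\in\Omega$ specifies OD demands with sum at most $D$, and continuous, strictly increasing travel times $t_l(\cdot,\omega):\mathbb R_+\to\mathbb R_+$. These data are measurable in $\omega$. Let $V(\omega)$ be the set of link flows generated by route flows that meet the demands, and put

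$$\varphi(v,\omega):=\sum_{l\in\mathcal L}\int_0^{v_l}t_l(s,\omega)\,ds .$$

The Wardrop equilibrium link flow $v(x,\omega)$ is the unique minimizer of $\varphi(v,\omega)+x^{\mathrm T}v_T$ over $V(\omega)$ (Beckmann *et al.* 1956). It is continuous in $x$ and measurable in $\omega$.

For a distribution $\mathrm P$ on $\Omega$, the problem is to

$$\underset{x\in X}{\text{minimize}}\ \ F(x):=\mathrm E_\omega[f(x,v(x,\omega),\omega)].$$

Except in Section 5, we assume that $f$ is measurable in $\omega$, takes values in $[0,1]$, and satisfies

$$|f(x,v,\omega)-f(x',v',\omega)|\le\lambda\big(\|x-x'\|_\infty+\|v-v'\|_\infty/D\big)\tag{1}$$

on $X\times[0,D]^m$, for some $\lambda\ge1$. An example with $\lambda=1$ is $f=v_l/D$, the normalized flow through a sensitive street $l$.

Given independent scenarios $\omega^1,\dots,\omega^N$ drawn from $\mathrm P$, sample average approximation (SAA) minimizes

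$$F_N(x):=\frac1N\sum_{k=1}^Nf(x,v(x,\omega^k),\omega^k).$$

A point is *$\varepsilon$-optimal* for a function if its value exceeds the minimum over $X$ by at most $\varepsilon$.

An *instance* consists of all the above data except $\mathrm P$. A *method* is a measurable, possibly randomized, rule that maps the sample to a point of $X$. It knows the instance and has unlimited computing power. We say that *$N$ scenarios suffice for accuracy $\varepsilon$* if some method, under every $\mathrm P$, returns a point that is $\varepsilon$-optimal for $F$ with probability at least $3/4$.

## 3 A sufficient number of scenarios

We restrict the flows on the tolled links to a lattice. This changes each equilibrium only slightly. It also makes the tolled flows, summed over the sample, determine the response in every scenario, so the responses can be counted.

Let $E$ be the node–link incidence matrix, and let $d^k(\omega)$ be the node balance vector of the traffic from origin $k$. Let $Z(\omega)$ be the polytope of vectors $y=(u^1,\dots,u^K,v)$ satisfying

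$$Eu^k=d^k(\omega)\quad(k=1,\dots,K),\qquad \sum_{k}u^k-v=0,\tag{2}$$

together with $u^k\ge0$ and $v_l\le D$. Removing flow around cycles does not increase $\Phi_x(y):=\varphi(v,\omega)+x^{\mathrm T}v_T$, and $\Phi_x$ is strictly convex in $v$. Hence every minimizer of $\Phi_x$ over $Z(\omega)$ has $v$-part $v(x,\omega)$.

A vector $g$ *conforms* to $y$ if each non-zero entry of $g$ has the same sign as the corresponding entry of $y$.

**LEMMA 1 (decomposition)** *Every vector in the kernel of the coefficient matrix of (2) is a non-negative combination of integer kernel vectors that conform to it and whose entries are at most $K^m$ in absolute value.*

PROOF. Every kernel vector is a conforming sum of kernel vectors of minimal support (Rockafellar 1969). By Cramer's rule these can be scaled so that their non-zero entries are minors, up to sign. It remains to bound the minors.

Consider a square submatrix. Each $v$-column has at most one non-zero entry, equal to $-1$, so these columns can be eliminated by expansion. Apply the Laplace expansion to the remaining columns, grouped by origin. In a non-zero term, the node rows of origin $k$ must be assigned to the columns of origin $k$. The term is therefore determined by an assignment of at most $m$ coupling rows to $K$ groups, and there are at most $K^m$ such terms. Each is, up to sign, a product of minors of the totally unimodular matrix $\binom EI$. Its absolute value is thus at most one. □

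For $\rho>0$, define the non-empty compact set

$$Z_\rho(\omega):=\{y\in Z(\omega)\mid v_T\in v_T(0,\omega)+\rho\mathbb Z^n\}.$$

The next lemma follows the proximity arguments of Hochbaum & Shanthikumar (1990) and Paat *et al.* (2020). We use Lemma 1 of the latter paper: *if $g^1,\dots,g^k\in\mathbb Z^n$, $\alpha_i\ge0$ and $\sum_i\alpha_i\ge n$, then there are $\beta_i\in[0,\alpha_i]$, not all zero, with $\sum_i\beta_ig^i\in\mathbb Z^n$.*

**LEMMA 2 (proximity)** *If $\tilde y$ minimizes $\Phi_x$ over $Z_\rho(\omega)$, then its $v$-part satisfies $\|\tilde v-v(x,\omega)\|_\infty\le n\rho K^m$.*

PROOF. Let $y^*$ minimize $\Phi_x$ over $Z(\omega)$, and write $\tilde y-y^*=\sum_i\alpha_ig^i$ as in Lemma 1. Let $I$ index those $g^i$ whose $v$-part is non-zero. It suffices to show that $\sum_{i\in I}\alpha_i<n\rho$.

Suppose not. The quoted result gives $\beta_i\in[0,\alpha_i]$, not all zero, such that the $v_T$-part of $g:=\sum_{i\in I}\beta_ig^i$ lies in $\rho\mathbb Z^n$. By conformity, the $v$-part of $g$ is non-zero, and $g$ lies coordinatewise between $0$ and $\tilde y-y^*$. Consequently $y^*+g\in Z(\omega)$ and $\tilde y-g\in Z_\rho(\omega)$. Since $\Phi_x$ is separable and convex,

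$$\Phi_x(y^*+g)+\Phi_x(\tilde y-g)\le\Phi_x(y^*)+\Phi_x(\tilde y).$$

The optimality of $\tilde y$ now gives $\Phi_x(y^*+g)\le\Phi_x(y^*)$. This contradicts the uniqueness of the optimal $v$-part. □

The counting step adapts the familiar fact that a vertex of a Minkowski sum has a unique decomposition.

**LEMMA 3 (number of responses)** *For any $\omega^1,\dots,\omega^N$, the set $X$ can be partitioned into at most $(1+ND/\rho)^n$ classes such that any $x,x'$ in the same class satisfy*

$$\|v(x,\omega^k)-v(x',\omega^k)\|_\infty\le2n\rho K^m,\qquad k=1,\dots,N.$$

PROOF. On $Z_\rho(\omega^k)$ the vector $v_T$ takes finitely many values $z$. For each of them, fix a point $y_k(z)$ that minimizes $\varphi(\cdot,\omega^k)$ subject to $v_T=z$, and call the minimum $\psi_k(z)$. Let $z_k(x)$ be the lexicographically smallest minimizer of $\psi_k(z)+x^{\mathrm T}z$. Then $y_k(z_k(x))$ minimizes $\Phi_x$ over $Z_\rho(\omega^k)$.

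Classify $x$ by the value of $\sum_kz_k(x)$. Each coordinate of this sum lies in $[0,ND]$ and in a fixed translate of $\rho\mathbb Z$. This bounds the number of classes.

Let $x,x'$ be in the same class. Adding the two optimality inequalities for $z_k(x)$ and $z_k(x')$ gives

$$(x-x')^{\mathrm T}(z_k(x)-z_k(x'))\le0 .$$

These $N$ numbers sum to zero, so each of them is zero, and both optimality inequalities are equalities. Thus $z_k(x)$ and $z_k(x')$ are both optimal for both toll vectors. By the tie-breaking rule they coincide. Lemma 2, applied at $x$ and at $x'$, completes the proof. □

We use Pollard's inequality in the following form (Pollard 1984; Györfi *et al.* 2002, Theorem 9.1). Suppose that a class of $[0,1]$-valued functions has, on every set of $N$ points, a sup-norm cover of radius less than $s/8$ and size at most $M$. Then the probability that some sample mean differs from its expectation by more than $s$ is at most $8M\exp(-Ns^2/128)$.

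**THEOREM 4 (sufficient sample size)** *There is an absolute constant $C$ such that the following holds for every instance, every $\mathrm P$, and all $\varepsilon,\delta\in(0,1)$. If*

$$N\ge\frac C{\varepsilon^2}\Big(nm\ln K+n\ln\frac{2\lambda n}\varepsilon+\ln\frac1\delta\Big),$$

*then $\sup_X|F_N-F|\le\varepsilon/2$ with probability at least $1-\delta$. On this event, for every $\eta\ge0$, every $\eta$-optimal point of $F_N$ is $(\varepsilon+\eta)$-optimal for $F$.*

PROOF. Take $\rho=\varepsilon D/(64\lambda nK^m)$. Refine the partition of Lemma 3 by a grid of side $\varepsilon/(64\lambda)$. By (1), two points in one class have objective values within $3\varepsilon/64<\varepsilon/16$ of each other in every sampled scenario. There are at most $(65\lambda nK^mN/\varepsilon)^{2n}$ classes. The failure probability is therefore at most

$$8\,(65\lambda nK^mN/\varepsilon)^{2n}\exp(-N\varepsilon^2/512).$$

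The inequality $\ln N\le\ln a+N/a$, with $a=2048n/\varepsilon^2$, gives

$$2n\ln N\le2n\ln(2048n/\varepsilon^2)+N\varepsilon^2/1024 .$$

Hence the failure probability is at most $\delta$ once $C$ is large enough. The last claim follows by comparing $F$ and $F_N$ at the given point and at a minimizer of $F$. □

For $K=1$ the network has disappeared from the bound. We next show that for $K=2$ it must appear.

## 4 A necessary number of scenarios

### 4.1 A testing argument

Let $\tau(u)$ be the distance from $u$ to the nearest even integer. This function is even, $2$-periodic and $1$-Lipschitz, and

$$\tau(u+1)=1-\tau(u),\qquad\tau(2\tau(u))=\tau(2u).$$

Let $B$ be an even integer and $y\in\{0,1\}^J$, and put $\xi=\sum_{j=1}^Jy_jB^{-j}$. Then $B^j\xi$ is the sum of an even integer, $y_j$, and a number in $[0,1/(B-1)]$. Therefore

$$|\tau(B^j\xi)-y_j|\le\frac1{B-1},\qquad j=1,\dots,J.\tag{3}$$

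Thus one toll can store $J$ binary decisions. The following application of Assouad's method (see Tsybakov 2009) shows that all of them must be learned. We write $[n]=\{1,\dots,n\}$.

**LEMMA 5 (testing)** *Suppose that $X=[0,1]^n$, and that $\Omega$ contains scenarios $\omega=(i,j,\sigma)\in[n]\times[J]\times\{0,1\}$ with*

$$f(x,v(x,\omega),\omega)=\tfrac12\tau(8^jx_i+\sigma).$$

*If $0<\varepsilon\le1/56$ and $N\le nJ/(10^5\varepsilon^2)$, then $N$ scenarios do not suffice for accuracy $\varepsilon$.*

PROOF. Put $\gamma=28\varepsilon\le1/2$. For $\zeta\in\{-1,1\}^{[n]\times[J]}$, define

$$\mathrm P_\zeta(i,j,\sigma):=\frac{1+(-1)^\sigma\gamma\zeta_{ij}}{2nJ}.$$

With $h_{ij}(x):=2\tau(8^jx_i)-1\in[-1,1]$, the expected objective is

$$F_\zeta(x)=\frac14+\frac\gamma4Y_\zeta(x),\qquad Y_\zeta(x):=\frac1{nJ}\sum_{i,j}\zeta_{ij}h_{ij}(x).$$

By (3), $\min_XY_\zeta\le-5/7$.

If $\zeta$ and $\zeta'$ differ in one entry, the Kullback–Leibler divergence between $\mathrm P_\zeta$ and $\mathrm P_{\zeta'}$ is

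$$\frac\gamma{nJ}\ln\frac{1+\gamma}{1-\gamma}\le\frac{4\gamma^2}{nJ}.$$

By Pinsker's inequality, the laws of the two samples are within total variation distance $\gamma\sqrt{2N/(nJ)}\le1/7$.

Draw $\zeta$ uniformly, and let $\hat x$ be the output of any method. Pairing the sign vectors that differ only in entry $(i,j)$ gives $\mathrm E[\zeta_{ij}h_{ij}(\hat x)]\ge-1/7$. Hence $\mathrm E[Y_\zeta(\hat x)]\ge-1/7$. Since $Y_\zeta\le1$, the event $Y_\zeta(\hat x)>-4/7$ has probability at least $3/11>1/4$. The same bound holds for at least one fixed $\zeta$. On this event $F_\zeta(\hat x)-\min F_\zeta>\gamma/28=\varepsilon$. □

### 4.2 The network

Two streams of traffic travel in opposite directions and take turns to make route choices. Each choice responds to the previous one through shared links, and applies the tent map $z\mapsto1-|2z-1|$ to it.

Fix integers $n,J\ge1$ and $r\ge3$. Put $B=2^r$ and $H=2rJ$, so that $H$ is even and $2^H=B^{2J}$.

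*Nodes and bottlenecks.* Every node has a position on a west–east axis. There are nodes $p_s$ at position $4s$ for $0\le s\le H+2$, nodes $q_s$ at position $4s+4$ for $0\le s\le H$, and a node $q$ at position $2$.

For $1\le s\le H+1$, *group $s$* consists of six links $a_{s,k},b_{s,k}$, $k=1,2,3$, called *bottlenecks*. Each has its own two end nodes, both at position $4s+k$.

*Stages.* A *chain* is a list of nodes and bottlenecks, ordered from west to east. It is made into a path by joining consecutive items with new links, called *connectors*. A connector enters a bottleneck at its tail and leaves it at its head. The connectors of stage $s$ point east if $s$ is even, and west if $s$ is odd.

Stage $0$ consists of:

- the $n$ tolled links, in parallel from $p_0$ to $q$;
- $J$ *regulator* links, in parallel from $q$ to $q_0$;
- the A-chain $(q_0,a_{1,1},a_{1,2},a_{1,3},p_2)$;
- the B-chain $(p_0,b_{1,1},b_{1,2},b_{1,3},p_2)$.

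Stage $s$, for $1\le s\le H$, consists of:

- the A-chain $(p_s,a_{s+1,1},a_{s+1,2},a_{s+1,3},p_{s+2})$;
- six *short chains* $(p_s,e,q_s)$, one for each bottleneck $e$ of group $s$;
- the B-chain $(q_s,b_{s+1,1},b_{s+1,2},b_{s+1,3},p_{s+2})$.

A *traversal* of stage $s\ge1$ is either its A-chain, or a short chain together with its B-chain. A traversal of stage $0$ is either its B-chain, or a tolled link, a regulator and its A-chain. The number of links is

$$n+J+8+20H+6(H+1)=n+(52r+1)J+14.\tag{4}$$

The OD pairs are $(p_0,p_{H+2})$ and $(p_{H+1},p_1)$, each with demand one. Let $e^*$ and $e^\circ$ be the last connectors of the A-chain and the B-chain of stage $H$. They are the only links incident with $p_{H+2}$.

*Travel times.* The *length* of a link is the distance between the positions of its ends. It is zero for bottlenecks and at least one for all other links. The travel time is the length plus a *delay*. Put $w_s:=76^{1-s}/12$. In scenario $\omega=(i,j,\sigma)\in[n]\times[J]\times\{0,1\}$, the delays at flow $v$ are as follows.

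| Link | Delay |
|---|---|
| bottleneck of group $s\le H$ | $w_sv$ |
| bottleneck of group $H+1$ | $\frac23w_{H+1}v$ |
| connector of stage $s$ | $w_{s+1}v$ |
| tolled link $i$ | $v/2$ |
| tolled link $i'\ne i$ | $v/2+2$ |
| regulator $j$ | $(2^HB^{-j}-\frac32)v+\frac12-\sigma B^{-j}$ |
| regulator $j'\ne j$ | $(2^HB^{-j'}-\frac32)v+2$ |

In addition, the westernmost connector of the B-chain of stage $0$ has a constant delay $1$. For $s\ge1$, the westernmost connector of the A-chain of stage $s$ has a constant delay $32w_{s+1}$.

All slopes are positive and independent of $\omega$. Only the free-flow times of the tolled links and the regulators are random.

### 4.3 The equilibrium

**PROPOSITION 6 (the equilibrium iterates the tent map)** *For every $x\in[0,1]^n$ and $\omega=(i,j,\sigma)$,*

$$v_{e^*}(x,\omega)=\tau(B^jx_i+\sigma).$$

PROOF. Define

$$z_0:=2^{-H}\big(B^j(1-x_i)+\sigma\big)\in[0,1],\qquad z_s:=1-|2z_{s-1}-1|=\tau(2z_{s-1}).$$

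By the properties of $\tau$, we have $z_H=\tau(2^Hz_0)=\tau(B^jx_i+\sigma)$.

Route the first OD pair through the even stages and the second through the odd stages, as follows. In stage $0$, send $z_0$ through tolled link $i$, regulator $j$ and the A-chain, and send $1-z_0$ through the B-chain. In stage $s\ge1$, send $z_s$ through the A-chain and $1-z_s$ through the B-chain. Split the latter flow equally over three *active* short chains. These are the ones containing the $a_{s,k}$ if $z_{s-1}\le1/2$, and the ones containing the $b_{s,k}$ otherwise.

The flow on $e^*$ is then $z_H$. It remains to verify the Wardrop conditions.

*Step 1: bottleneck flows.* Let $1\le s\le H$. Stage $s-1$ sends $z_{s-1}$ through each $a_{s,k}$ and $1-z_{s-1}$ through each $b_{s,k}$. Stage $s$ adds $(1-z_s)/3$ on the active bottlenecks. In both cases of the definition,

$$\text{an active bottleneck carries }\ \tfrac13+\tfrac16z_s,\qquad\text{an inactive one carries }\ 1-\tfrac12z_s\ge\tfrac12.\tag{5}$$

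Hence the total flow on the three $a$-links exceeds that on the three $b$-links by $4z_{s-1}-2$. In group $H+1$ the excess is $6z_H-3$, and the slope has an extra factor $2/3$. So for every $0\le s\le H$, the bottleneck delays of the A-chain and the B-chain of stage $s$ differ by $w_{s+1}(4z_s-2)$.

Each of these chains has four connectors, whose flow-dependent delays differ by $w_{s+1}(8z_s-4)$. Including the constant delays, the delay of the A-chain minus that of the B-chain is

$$w_{s+1}(26+12z_s)\quad\text{for }s\ge1,\qquad\qquad z_0-\tfrac32\quad\text{for }s=0.\tag{6}$$

*Step 2: stages $s\ge1$.* Write $w=w_{s+1}$, so that $w_s=76w$. By (5), an active short chain has delay

$$76w\big(\tfrac13+\tfrac16z_s\big)+2w\,\frac{1-z_s}3=w(26+12z_s).$$

An inactive one has delay at least $38w\ge w(26+12z_s)$. By (6), the A-chain and the traversals through active short chains have equal delays, and no traversal has a smaller delay.

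*Step 3: stage $0$.* Tolled link $i$ has delay plus toll $z_0/2+x_i$. Regulator $j$ has delay $\frac32-x_i-\frac32z_0$. Both numbers are at most $3/2$, whereas the other tolled links and regulators have delay at least $2$. The sum of the two numbers is $\frac32-z_0$. By (6), the two used traversals have equal delay plus toll, and no other traversal is cheaper.

*Step 4: other routes.* Call a route *direct* if it never moves against the direction from its origin to its destination. Each bottleneck belongs to at most one chain of an even stage and at most one chain of an odd stage. The direct routes of the first OD pair are therefore exactly the concatenations of traversals of the even stages. Those of the second are the concatenations of traversals of the odd stages. Direct routes of one pair all have the same length. By Steps 2 and 3, the used routes are cheapest among them.

Every bottleneck carries at most one unit. So the B-chain of stage $0$ has delay at most $1+7w_1=19/12$, and the A-chain of stage $s\ge1$ has delay at most $39w_{s+1}$. The delay plus toll of a used route is thus at most

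$$\frac{19}{12}+39\sum_{s\ge1}w_{s+1}=\frac{19}{12}+\frac{39}{900}<2 .$$

A route that is not direct is longer than a direct one by at least $2$, and its delays and tolls are non-negative. It is therefore more expensive than the used routes.

The flow is an equilibrium, and equilibrium link flows are unique. □

**THEOREM 7 (necessary sample size)** *Let $n\ge1$ and $m\ge n+171$. There is an instance with $n$ tolls, at most $m$ links and two OD pairs such that:*

1. *the demands are deterministic, and the travel times are affine with deterministic positive slopes;*
2. *$X=[0,1]^n$, and the objective is $f=v_{e^*}/D$ for one fixed link $e^*$;*
3. *for every $0<\varepsilon\le1/56$, no sample size $N\le10^{-8}\,n(m-n)/\varepsilon^2$ suffices for accuracy $\varepsilon$.*

PROOF. Use the network above with $D=2$, $r=3$ and $J=\lfloor(m-n-14)/157\rfloor\ge1$. By (4) it has at most $m$ links. Moreover $m-n\le157J+170\le327J$. Proposition 6 supplies the hypothesis of Lemma 5, and $10^{-8}n(m-n)\le10^{-5}nJ$. □

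Let $N^*(n,m,K,\varepsilon)$ be the least $N$ that suffices for accuracy $\varepsilon$ on all instances with $n$ tolls, at most $m$ links, at most $K$ origins and $\lambda=1$.

**COROLLARY 8 (the minimax sample size)** *There are absolute constants $c,C>0$ such that, whenever $K\ge2$, $m\ge\max\{2n,342\}$ and $2^{-m}\le\varepsilon\le1/56$,*

$$c\,\frac{nm}{\varepsilon^2}\le N^*(n,m,K,\varepsilon)\le C\,\frac{nm\ln K}{\varepsilon^2}.$$

PROOF. Apply Theorem 7 with $m-n\ge m/2$, and Theorem 4 with $\delta=1/4$ and $\ln(2n/\varepsilon)=O(m)$. □

For fixed $K\ge2$ the two bounds have the same order, and SAA attains it. Taking $m=2n$ gives $\Theta(n^2/\varepsilon^2)$. Taking $n=1$ shows that no bound in terms of the number of tolls alone is possible.

In our instance the composed objective has Lipschitz modulus $\Lambda=8^J/2$. The factor $\log\Lambda$ in the bound of Shapiro & Xu (2008) is therefore a real cost, which no method can avoid.

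### 4.4 One origin, and non-separable travel times

For one origin, Theorem 4 is tight up to its logarithm. Join one OD pair of unit demand by $n$ tolled links and an untolled link $e$, all in parallel. In scenario $(i,1,\sigma)$, give link $i$ the time $v$, link $e$ the time $1+v$, and the other links the time $2+v$. Then $v_e=x_i/2$. The objective $f=\frac12\tau(16v_e+\sigma)$ satisfies (1) with $\lambda=8$. Lemma 5 with $J=1$ gives the lower bound $\Omega(n/\varepsilon^2)$.

Theorem 8 of Patriksson (2008) also allows the travel time of a link to depend on the flows of other links, provided that the travel time mapping is strongly monotone in each scenario. At that level of generality no distribution-free sample size exists.

**PROPOSITION 9 (non-separable travel times)** *There is an instance with one OD pair, four links, one toll and a linear objective, whose non-separable travel times are continuous and strongly monotone in every scenario, on which no finite $N$ suffices for accuracy $1/56$.*

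PROOF. Place the parallel links $1,2$ in series with the parallel links $3,4$. The demand is one, link $1$ carries the toll $x\in[0,1]$, and $f=v_3/2$. For $j\ge1$ and $\sigma\in\{0,1\}$, let

$$g(u):=\tau(2\cdot8^j(1-u)+\sigma),\qquad\ell:=2\cdot8^j,\qquad\mu:=1/(2\ell^2).$$

The function $g$ is $\ell$-Lipschitz. In scenario $(1,j,\sigma)$, put

$$t_1=v_1,\qquad t_2=1+v_2,\qquad t_3=\mu(v_3+1-g(v_1)),\qquad t_4=\mu(v_4+g(v_1)).$$

Write $\Delta$ for differences between two flow vectors. From $|\Delta g\,\Delta v_l|\le\frac12((\Delta g)^2+(\Delta v_l)^2)$ we obtain

$$\Delta t^{\mathrm T}\Delta v\ge\tfrac12(\Delta v_1)^2+(\Delta v_2)^2+\tfrac\mu2\big((\Delta v_3)^2+(\Delta v_4)^2\big).$$

So the travel times are strongly monotone. The equilibrium has $v_1=1-x/2$ and $v_3=g(v_1)=\tau(8^jx+\sigma)$. Lemma 5 now applies for every $J$. □

## 5 Revenue and total travel time

Two classical objectives escape the lower bound. At equilibrium, define the revenue and the total travel time by

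$$R(x,\omega):=x^{\mathrm T}v_T,\qquad U(x,\omega):=\sum_lv_l\,t_l(v_l,\omega).$$

In this section the objective is $f=c_1U-c_2R$ with $c_1,c_2\in[0,1]$, and (1) is not assumed. The method is to solve the SAA problem and then lower all tolls by a small common factor. Such discounting is a standard device in revenue maximization (see Balcan *et al.* 2008). We show that it also controls total travel time.

**THEOREM 10 (discounted tolls)** *Suppose that $\alpha X\subseteq X$ for all $\alpha\in[0,1]$, that $D\ge1$, and that $U,R\le1$ on $X\times\Omega$. Let $\kappa\ge1$. If $c_1>0$, suppose also that all travel times are polynomials of degree at most $\kappa$ with non-negative coefficients. For $\varepsilon,\delta\in(0,1)$, put $\theta:=\varepsilon^2/(1024\kappa nD)$. There is an absolute constant $C$ such that, if*

$$N\ge\frac C{\varepsilon^2}\Big(n\ln\frac{2\kappa nD}\varepsilon+\ln\frac1\delta\Big),$$

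*then the following holds with probability at least $1-\delta$. For every $\eta\ge0$ and every $\eta$-optimal point $\hat x$ of $F_N$, the point $(1-\theta)\hat x$ is $(\varepsilon+\eta)$-optimal for $F$.*

PROOF. In the first two steps we fix $\omega$ and omit it from the notation.

*Step 1: revenue.* Let $\Psi(x):=\min_{v\in V}\{\varphi(v)+x^{\mathrm T}v_T\}$, which is $D$-Lipschitz in $\|\cdot\|_1$. Put

$$R_\theta(x):=\frac{\Psi(x)-\Psi((1-\theta)x)}\theta .$$

This function is $(2D/\theta)$-Lipschitz. Inserting the minimizer for each of $x$ and $(1-\theta)x$ into the problem for the other gives

$$R(x)\le R_\theta(x)\le\frac{R((1-\theta)x)}{1-\theta}\le R((1-\theta)x)+2\theta.\tag{7}$$

*Step 2: generalized cost.* Suppose $c_1>0$, and let $G:=U+R\in[0,2]$. We claim that, for $x,x'\in X$,

$$|G(x)-G(x')|\le4\sqrt{\kappa s},\qquad s:=D\|x-x'\|_1.\tag{8}$$

We may assume that $0<s\le1/\kappa$. Let $v,v'$ be the two equilibria, and put $\Delta t_l=t_l(v_l)-t_l(v'_l)$. Adding the two variational inequalities gives $\sum_l\Delta t_l(v_l-v'_l)\le s$, and every term in this sum is non-negative. The variational inequality at $x$ also gives $G(x)\le(t(v)+x)^{\mathrm T}v'$. Hence

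$$G(x)-G(x')\le s+\sum_lv'_l\,\Delta t_l .$$

Put $\xi=\sqrt{s/\kappa}$. Links with $v_l\ge(1+\xi)v'_l$ contribute at most $s/\xi=\sqrt{\kappa s}$ to the sum. On the other links $t_l(v_l)\le(1+\xi)^\kappa t_l(v'_l)$. They contribute at most $(e^{\kappa\xi}-1)U(x')\le2\sqrt{\kappa s}$. Since $s\le\sqrt{\kappa s}$, and $x$ and $x'$ may be interchanged, (8) follows.

*Step 3: sampling.* Write $f(x,\omega)$ for the objective at equilibrium, so that $f=c_1G-(c_1+c_2)R$. Define $g:=c_1G-(c_1+c_2)R_\theta\in[-4,2]$. By (7), (8) and the choice of $\theta$,

$$g(x,\omega)\le f(x,\omega),\qquad f((1-\theta)x,\omega)\le g(x,\omega)+\varepsilon/4.\tag{9}$$

Put $h=\varepsilon\theta/(64D)$. The function $g(\cdot,\omega)$ changes by at most $\varepsilon/8$ over an $\ell_1$-distance $h$, and $X$ has an $h$-net of size at most $(1+n/h)^n$. Let $g_N$ be the sample mean of $g$, and let $x^*$ minimize $F$. Apply Hoeffding's inequality to $g$ at the net points and to $f$ at $x^*$. For the stated $N$, with probability at least $1-\delta$,

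$$\mathrm E_\omega[g(x,\omega)]\le g_N(x)+\varepsilon/2\quad\text{for all }x\in X,\qquad F_N(x^*)\le F(x^*)+\varepsilon/4 .$$

Together with (9), this yields

$$F((1-\theta)\hat x)\le g_N(\hat x)+\tfrac34\varepsilon\le F_N(\hat x)+\tfrac34\varepsilon\le F_N(x^*)+\eta+\tfrac34\varepsilon\le F(x^*)+\eta+\varepsilon .$$

□

The theorem covers the usual Bureau of Public Roads travel times with integer exponents. Although the discount is small, it cannot be omitted when the SAA problem is solved inexactly.

**PROPOSITION 11 (overfitting without the discount)** *Let $0<\eta\le1/10$, $r=\lceil\log_2(2/\eta)\rceil$ and $n,J\ge1$. There are a network with two OD pairs, affine travel times, $n+1$ tolls and $n+(52r+1)J+14$ links, and a distribution $\mathrm P$, that satisfy the hypotheses of Theorem 10 and have the following property. For both $f=U$ and $f=-R$, and for every sample of size $N\le nJ/4$, some $\eta$-optimal point of $F_N$ is not $\frac14$-optimal for $F$.*

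PROOF. Take the network of Section 4.2, noting that $1/(B-1)\le\eta$. Multiply all travel times and the toll range by a constant $\nu\in(0,1]$. Choose $\nu$ so small that total travel time plus revenue is at most $\eta/4$ for all feasible flows, tolls and scenarios.

Now add $1/2$ to the travel time of $e^\circ$, and put a toll $x_0\in[0,1/2]$ on $e^*$. Thus $X=[0,1/2]\times[0,\nu]^n$. We always have $v_{e^*}+v_{e^\circ}=1$, and

$$0\le U-\tfrac12v_{e^\circ}\le\eta/4,\qquad0\le R-x_0v_{e^*}\le\eta/4 .$$

If $x_0=1/2$, the additions raise the cost of every route of the first OD pair by $1/2$ and do not affect the second pair. Proposition 6 then applies, with $x_i/\nu$ in place of $x_i$.

Let $\mathrm P$ be uniform on the $nJ$ scenarios $(i,j,0)$. By (3), there is a point $\hat x$ with $\hat x_0=1/2$ for which $v_{e^*}\ge1-\eta$ in every sampled scenario, and $v_{e^*}\le\eta$ in the other scenarios of the support. In each sampled scenario, $U\le3\eta/4$ and $R\ge(1-\eta)/2$. Since $U\ge0$ and $R\le1/2+\eta/4$ everywhere, $\hat x$ is $\eta$-optimal for both SAA problems.

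The unsampled scenarios have probability at least $3/4$. At $\hat x$ we therefore have

$$\mathrm E[U]\ge\tfrac38(1-\eta),\qquad\mathrm E[R]\le\tfrac18+\tfrac58\eta .$$

Choosing all digits in (3) equal to one gives instead $\mathrm E[U]\le3\eta/4$ and $\mathrm E[R]\ge(1-\eta)/2$. Both gaps are at least $3/8-9\eta/8>1/4$. □

For a fixed tolerance $\eta$, the guarantee for undiscounted SAA thus requires $\Omega(n(m-n))$ scenarios on these networks. The discounted version needs $O(n\log 2n)$ at any fixed accuracy.

## 6 Final remarks and future research directions

For separable travel times, the linear growth proposed by Patriksson (2008) holds up to a logarithm when there is one origin. It also holds up to a logarithm for revenue and, with the polynomial travel times of Theorem 10, for total travel time, once the tolls are discounted. For general Lipschitz objectives and two OD pairs, each toll costs an amount of data proportional to the size of the network.

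Our lower bounds are worst-case statements about sampling from an unknown distribution. They do not exclude short quadrature rules for a known one. The slopes in Section 4.2 span an exponential range. Some such ill-conditioning is unavoidable, since the bound of Shapiro & Xu (2008) is nearly linear in $n$ when $\Lambda$ is polynomial in $n$.

We have not determined whether the factor $\ln K$ in Corollary 8 is needed as $K$ grows, or whether the logarithm is needed for one origin. Proposition 11 concerns inexact SAA solutions, and leaves open whether exact ones overfit in the same way. Elastic demands, capacity investments and joint upper-level constraints are natural next cases.

## References

Balcan, M.-F., Blum, A., Hartline, J. D. & Mansour, Y. 2008 Reducing mechanism design to algorithm design via machine learning. Journal of Computer and System Sciences **74**, pp. 1245–1270.

Balcan, M.-F., Sandholm, T. & Vitercik, E. 2017 Generalization guarantees for multi-item profit maximization: Pricing, auctions, and randomized mechanisms. arXiv:1705.00243.

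Bartlett, P. L., Harvey, N., Liaw, C. & Mehrabian, A. 2019 Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. Journal of Machine Learning Research **20**, no. 63, pp. 1–17.

Beckmann, M. J., McGuire, C. B. & Winsten, C. B. 1956 *Studies in the Economics of Transportation.* New Haven, CT: Yale University Press.

Cromvik, C. & Patriksson, M. 2010 On the robustness of global optima and stationary solutions to stochastic mathematical programs with equilibrium constraints, Part 1: Theory. Journal of Optimization Theory and Applications **144**, pp. 461–478.

Cui, Q., Fazel, M. & Du, S. S. 2024 Learning optimal tax design in nonatomic congestion games. arXiv:2402.07437.

Englert, M., Franke, T. & Olbrich, L. 2010 Sensitivity of Wardrop equilibria. Theory of Computing Systems **47**, pp. 3–14.

Gürkan, G., Özge, A. Y. & Robinson, S. M. 1999 Sample-path solution of stochastic variational inequalities. Mathematical Programming **84**, pp. 313–333.

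Györfi, L., Kohler, M., Krzyżak, A. & Walk, H. 2002 *A Distribution-Free Theory of Nonparametric Regression.* New York, NY: Springer.

Hochbaum, D. S. & Shanthikumar, J. G. 1990 Convex separable optimization is not much harder than linear optimization. Journal of the ACM **37**, pp. 843–862.

Hsu, J., Morgenstern, J., Rogers, R., Roth, A. & Vohra, R. 2016 Do prices coordinate markets? In *Proceedings of STOC 2016.* arXiv:1511.00925.

Klimm, M. & Warode, P. 2022 Parametric computation of minimum-cost flows with piecewise quadratic costs. Mathematics of Operations Research **47**, pp. 812–846.

Le, T. Q., Nguyen, A. T. & Nguyen, V. A. 2026 Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406.

Lin, H., Roughgarden, T., Tardos, É. & Walkover, A. 2011 Stronger bounds on Braess's paradox and the maximum latency of selfish routing. SIAM Journal on Discrete Mathematics **25**, pp. 1667–1686.

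Nguyen, A. T. & Nguyen, V. A. 2026 Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343.

Paat, J., Weismantel, R. & Weltge, S. 2020 Distances between optimal solutions of mixed-integer programs. Mathematical Programming **179**, pp. 455–468. arXiv:1801.08751.

Patriksson, M. 2008 On the applicability and solution of bilevel optimization models in transportation science: A study on the existence, stability and computation of optimal solutions to stochastic mathematical programs with equilibrium constraints. Transportation Research Part B **42**, pp. 843–860.

Pollard, D. 1984 *Convergence of Stochastic Processes.* New York, NY: Springer.

Rockafellar, R. T. 1969 The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, pp. 104–127. Chapel Hill, NC: University of North Carolina Press.

Roth, A., Ullman, J. & Wu, Z. S. 2016 Watch and learn: Optimizing from revealed preferences feedback. In *Proceedings of STOC 2016.* arXiv:1504.01033.

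Shapiro, A. 2006 Stochastic programming with equilibrium constraints. Journal of Optimization Theory and Applications **128**, pp. 223–243.

Shapiro, A. & Xu, H. 2008 Stochastic mathematical programs with equilibrium constraints, modelling and sample average approximation. Optimization **57**, pp. 395–418.

Telgarsky, M. 2016 Benefits of depth in neural networks. In *Proceedings of COLT 2016*, pp. 1517–1539.

Tsybakov, A. B. 2009 *Introduction to Nonparametric Estimation.* New York, NY: Springer.
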